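# A Short Analysis of Selfish Mining in Proof-of-Work Ethereum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niu and Feng analyzed a selfish mining strategy in proof-of-work Ethereum by solving a 2-dimensional Markov process and tracking rewards through twelve types of transitions. Grunspan and Pérez-Marco later obtained closed forms using Dyck words. We give a shorter derivation in the model of Niu and Feng: one minority pool, no propagation delay, and no limit on references per block. First, one crossing identity and a table of four short cycles give all six long-term reward rates, for arbitrary nonnegative uncle and nephew reward functions. The two nephew rates correct the printed ones. Second, the same identity and the ballot theorem give the entire stationary distribution. Finally, we bound the profitability threshold explicitly when the difficulty counts only regular blocks. With Ethereum's rewards it is then strictly below Bitcoin's, unless the pool wins every tie, in which case both are zero.

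## I. Introduction

### A. Motivation

Eyal and Sirer [1] showed that a Bitcoin pool can profit by withholding blocks. In proof-of-work Ethereum the accounting is harder. A block that loses a race may still earn an uncle reward, which depends on its distance from the block that references it. The referencing block is paid too.

Niu and Feng [2] handled these rewards with a process that records two branch lengths. They state its stationary distribution in terms of nested sums, express the rewards as double series over it, and find the threshold numerically. The simplest later treatment we know is that of Grunspan and Pérez-Marco [3]. They encode attack cycles as Dyck words and use auxiliary lemmas on these words to compute, in turn, the number of uncles, the number left for the next cycle, and the total distance.

### B. Objective and Contributions

Our aim is to recover the stationary distribution, the reward rates and the comparison with Bitcoin from as little computation as possible. The underlying observation is that the tie-breaking choices of honest miners never affect the pool's lead. Every expected count needed for the rewards is therefore built from the expected number of visits to a lead and the probabilities of fixed strings of blocks. We obtain the following.

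- **The stationary distribution** (Theorem 1), without solving the 2-dimensional balance equations.
- **All six reward rates** for arbitrary nonnegative reward functions (Theorem 2). The proof uses neither Theorem 1 nor any enumeration of paths. Four rates are those printed in [2]. The two nephew rates agree with the case analysis of [2] and with [3], but differ from the formulas displayed in [2] (see Remark 2).
- **Explicit threshold bounds** when the difficulty ignores uncles (Theorem 3). When it counts uncles, we prove the reversal observed numerically in [2]: with Ethereum's rewards and tie-breaking parameter $0.39\le\gamma<1$, the threshold of this strategy exceeds Bitcoin's (Proposition 1).

Sections II and III fix the model, and Section IV proves the three theorems. Section V specializes them to Ethereum. Sections VI and VII discuss the argument and its sources, and Section VIII concludes.

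## II. A Primer on Ethereum

We consider Ethereum before its move to proof of stake. Blocks form a tree, and honest miners extend a longest public branch. A block is *regular* if it ends up in the main chain, and *stale* otherwise. An *uncle* is a stale block with a regular parent. The regular block that references an uncle is its *nephew*, and their *distance* is the difference of their heights.

As in [2], all miners reference every available uncle not yet referenced on their branch. Hence **the nephew of an uncle is the first regular block mined after the uncle is published.**

## III. Selfish Mining on Ethereum

### A. Mining Model

The pool has a fraction $\alpha\in(0,\frac12)$ of the hash power, and the honest miners have $\beta=1-\alpha$. Blocks arrive as a Poisson process of rate 1, and broadcasts are instantaneous. When two public branches tie, a fraction $\gamma\in[0,1]$ of the honest power mines on the pool's branch.

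We label the blocks independently by

$$S,\quad H^+,\quad H^-\qquad\text{with probabilities}\qquad \alpha,\quad\beta\gamma,\quad\beta(1-\gamma).$$

Here $S$ is a pool block and $H^\pm$ is an honest block. In a tie, $H^+$ extends the pool's branch and $H^-$ extends the other. Without a tie the sign is ignored. We write $H$ for either sign, and put

$$\rho=\frac\alpha\beta,\qquad x=\frac{\alpha}{1-2\alpha},\qquad c=\alpha\beta^2(1-\gamma).$$

Note that $\sum_{k\ge0}\rho^k=1+x$ and $\alpha(1+x)=\beta x$.

### B. Mining Rewards

A regular block earns 1. An uncle at distance $d$ earns $K_u(d)$ and brings its nephew $K_n(d)$. Both are arbitrary nonnegative functions. Ethereum's values are $K_u(d)=(8-d)/8$ for $d\le6$, with zero beyond, and a nephew reward of $1/32$.

### C. Mining Strategy

The state $(i,j)$ records the lengths of the private and public branches, measured from the latest fork. We call $i-j$ the *lead*. Algorithm 1 of [2] acts as follows.

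1. At $(1,1)$, the next block is published and settles the tie. The state becomes $(0,0)$.
2. At any other state, a block $S$ is withheld. The state becomes $(i+1,j)$.
3. At $(0,0)$, everyone adopts a block $H$. At $(1,0)$, the pool answers $H$ by publishing its block, which gives $(1,1)$.
4. At lead 2, the pool answers $H$ by publishing its whole branch, which wins. The state becomes $(0,0)$.
5. At lead at least 3, the pool answers $H$ by publishing its own block of the same height. The state becomes $(i-j,1)$ after $H^+$ and $(i,j+1)$ after $H^-$. These coincide when $j=0$.

## IV. Analysis of Selfish Mining

### A. Markov Process

A *cycle* is the string of blocks from one visit to $(0,0)$ until the next. The lead and the cycle boundaries do not depend on the signs. Cycles are independent and identically distributed, and they are almost surely finite because $\alpha<\beta$.

Call a cycle *long* if it starts with $SS$. Table I lists all the others.

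**Table I. The short cycles. Every uncle here has distance 1.**

| Cycle | Probability | Regular blocks | Uncle | Nephew |
|---|---|---|---|---|
| $H$ | $\beta$ | one honest | none | none |
| $SHS$ | $\alpha^2\beta$ | two pool | honest | pool |
| $SHH^+$ | $\alpha\beta^2\gamma$ | one of each | honest | honest |
| $SHH^-$ | $c$ | two honest | pool | honest |

A long cycle ends by rule 4, so all its pool blocks are regular and all its honest blocks are stale.

**Lemma 1.** *For $d\ge1$, the expected number of blocks of a cycle that are mined while the lead is $d$ equals*

$$v_d=\alpha\rho^{\,d-1}.$$

*The expected number of blocks in a cycle is*

$$N=1+\alpha\beta+\beta x=\frac{2\alpha^3-4\alpha^2+1}{1-2\alpha}.$$

*Proof.* Lead 1 occurs only after an initial $S$, so $v_1=\alpha$. A cycle enters the set of states with lead greater than $d$ exactly as often as it leaves that set. It enters by an $S$ at lead $d$ and leaves by an $H$ at lead $d+1$. Each label is independent of the past, so $\alpha v_d=\beta v_{d+1}$. Finally, the states $(0,0)$ and $(1,1)$ contribute $1$ and $\alpha\beta$ to $N$, and $\sum_d v_d=\beta x$. ∎

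### B. The Stationary Distribution

Every state leads to $(0,0)$, and $N<\infty$. The stationary distribution is therefore unique, and $N\pi_{i,j}$ is the expected number of visits to $(i,j)$ per cycle [4, Sec. 1.7]. It is the same in discrete and continuous time, since blocks arrive at rate 1 in every state.

For $d\ge2$ and $m\ge0$, let $w_{d,m}$ be the probability that a cycle is at lead $d$ at a moment when it contains exactly $m$ honest blocks. This can happen only after block $d+2m$, so $\sum_m w_{d,m}=v_d$.

The ballot theorem [5, Sec. III.1] says that, among the words with $a$ letters $S$ and $m<a$ letters $H$, a fraction $(a-m)/(a+m)$ have more $S$ than $H$ in every nonempty prefix. Applied to the blocks after the initial $S$, it gives

$$w_{d,m}=\frac{d-1}{d+2m-1}\binom{d+2m-1}{m}\alpha^{d+m}\beta^m .$$

**Theorem 1.** *For $0<\alpha<\frac12$ and $0\le\gamma\le1$, we have $\pi_{i,0}=\alpha^i/N$ for $i\ge0$, and $\pi_{1,1}=\alpha\beta/N$. For $d\ge2$ and $j\ge1$, with the convention $0^0=1$,*

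$$\pi_{d+j,\,j}=\frac{(1-\gamma)^{j-1}}{N}\left[w_{d,j}+\gamma\Big(v_d-\sum_{m=0}^{j}w_{d,m}\Big)\right].\tag{1}$$

*Proof.* The states $(i,0)$ and $(1,1)$ are reached only by the prefixes $S^i$ and $SH$.

During a long cycle, the public length is set to 1 by the first honest block and by each $H^+$. Every other honest block raises it by 1. Condition on an unsigned prefix with lead $d$ and $m$ honest blocks, so that the signs remain independent. The public length is $j$ exactly when the last $j-1$ honest blocks are $H^-$ and the one before them is either the first or an $H^+$. This has probability $0$ if $m<j$, probability $(1-\gamma)^{j-1}$ if $m=j$, and probability $\gamma(1-\gamma)^{j-1}$ if $m>j$. Multiply by $w_{d,m}$ and sum over $m$. ∎

**Remark 1.** Formula (1) is the distribution stated in [2], with its nested sums evaluated. Appendix A matches the two term by term.

### C. Reward Analysis

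Table I accounts for the short cycles. One lemma accounts for the long ones.

**Lemma 2.** *Every uncle of a long cycle is honest and has distance at least 2. For $d\ge2$, the expected number of uncles of distance $d$ per cycle is*

$$u_d=\beta\big(\gamma v_d+(1-\gamma)\alpha^d\big).\tag{2}$$

*The expected number of these with an honest nephew is $u_dh_d$, where*

$$h_d=\beta^{d-2}(\beta+c).\tag{3}$$

*Proof.* Let $b$ be an honest block mined at lead $d\ge2$. It is stale, and its parent is regular exactly when $b$ is an $H^+$ or is the first honest block of its cycle. The expected number of blocks $H^+$ mined at lead $d$ is $\beta\gamma v_d$. The only remaining case is the prefix $S^dH^-$, which has probability $\alpha^d\beta(1-\gamma)$.

When $b$ is mined, the private tip is $d-1$ levels above it. That tip is regular, so the next regular block to be mined is $d$ levels above $b$. Thus an uncle mined at lead $d$ has distance $d$, which proves (2).

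If the pool mines again in this cycle, that block is the nephew. The nephew is therefore honest exactly when two things happen:

- the next $d-2$ blocks are honest, which ends the cycle;
- the first regular block of the following cycle is honest, that is, the following cycle is $H$ or $SHH^-$.

These events have probabilities $\beta^{d-2}$ and $\beta+c$. They concern disjoint stretches of labels after $b$, so they are independent of each other and of the past. This proves (3). ∎

### D. Revenue Analysis

*1) Revenue computing.* Let $r_b$, $r_u$ and $r_n$ denote the long-term static, uncle and nephew rewards per unit time. The superscripts $s$ and $h$ refer to the pool and the honest miners.

**Theorem 2.** *Let $0<\alpha<\frac12$ and $0\le\gamma\le1$, and let $K_u,K_n$ be nonnegative. Almost surely,*

$$
\begin{aligned}
Nr_b^s&=\alpha N-c,\\
Nr_b^h&=\beta+\alpha\beta^2+c,\\
Nr_u^s&=c\,K_u(1),\\
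Nr_u^h&=(\alpha\beta-c)K_u(1)+\sum_{d\ge2}u_dK_u(d),\\
Nr_n^s&=\alpha^2\beta\,K_n(1)+\sum_{d\ge2}u_d(1-h_d)K_n(d),\\
Nr_n^h&=\alpha\beta^2K_n(1)+\sum_{d\ge2}u_dh_dK_n(d).
\end{aligned}
$$

*Proof.* Credit each uncle and nephew reward to the cycle that contains the uncle. This moves a payment by at most one cycle. The amount credited to a cycle depends only on that cycle and the next. The strong law of large numbers, applied separately to even and odd cycles, shows that each rate is the expected amount per cycle divided by the mean duration $N$.

The pool mines at rate $\alpha$ and has a stale block only in the cycle $SHH^-$. This gives the first line. In the other five lines, the terms outside the series are read from Table I, and the series come from Lemma 2. ∎

**Remark 2.** The first four lines are equations (3)–(6) of [2]. For the fourth, note that $N\sum_{j\ge1}\pi_{d+j,j}=v_d-\alpha^d$.

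The nephew formulas (8) and (9) of [2] need correction. They omit the uncles mined in the states $(d,0)$ with $d\ge2$, and (8) has $\beta^{d-2}(\alpha-c)$ in place of $1-h_d$. To see that they cannot hold as printed, take $\gamma=0$ and all rewards equal to 1. The total uncle and nephew rates must then coincide, but the printed formulas give $\alpha/N$ and $\alpha\beta/N$. Our last two lines agree with Cases 7–10 in Appendix B of [2].

*2) Absolute revenue.* Let $R=N(r_b^s+r_u^s+r_n^s)$ be the pool's expected reward per cycle. The expected number of regular blocks per cycle is

$$B=\alpha N+\beta+\alpha\beta^2=1+\beta^2x .$$

Niu and Feng consider two difficulty rules. In *Scenario 1*, regular blocks are produced at rate 1, and the pool's absolute revenue is $U_s=R/B$. In *Scenario 2*, uncles count as well, and $U_s=R/(B+W)$, where $W$ is the expected number of counted uncles per cycle.

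*3) Threshold analysis.* Honest mining would earn the pool $\alpha$, so the threshold is $\alpha^*=\inf\{\alpha\in(0,\frac12):U_s\ge\alpha\}$.

**Theorem 3.** *Consider Scenario 1. Suppose that $K_u(1)\le1$ and that $K_n(d)\le\bar K$ for all $d$. Put $\kappa=(1-\gamma)(1-K_u(1))$. Then*

$$\frac{\kappa}{1+2\bar K+2\kappa}\le\alpha^*\le\frac{\kappa}{1+2\kappa},$$

*and $U_s\ge\alpha$ whenever $\alpha$ is at least the upper bound. In particular, $K_u=K_n=0$ gives Bitcoin's threshold $\alpha_{\rm B}=(1-\gamma)/(3-2\gamma)$, and $\alpha^*<\alpha_{\rm B}$ whenever $\gamma<1$ and $K_u(1)>0$.*

*Proof.* By Theorem 2 and the identity $\beta x-\alpha=\alpha x$,

$$Nr_b^s-\alpha B=\beta B-Nr_b^h=\alpha\beta^2x-c.$$

Adding the pool's uncle and nephew rewards gives

$$\frac{R-\alpha B}{\alpha\beta^2}=x-\kappa+\varepsilon,\qquad \varepsilon=\frac{Nr_n^s}{\alpha\beta^2}\ge0.\tag{4}$$

Since $u_d\le\beta v_d=\alpha^2\rho^{d-2}$ and $h_d\ge\beta^{d-1}$,

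$$\varepsilon\le\frac{\bar K\alpha}{\beta^2}\Big(\beta+\sum_{d\ge2}\rho^{d-2}(1-\beta^{d-1})\Big)=\frac{\bar K\alpha(\beta+x)}{\beta^2}=\bar K(1+\rho^2)x.\tag{5}$$

Hence $x\ge\kappa$ is sufficient for $U_s\ge\alpha$, and $(1+2\bar K)x\ge\kappa$ is necessary. Both bounds follow because $\alpha=x/(1+2x)$ increases with $x$. The last claim follows from $\kappa<1-\gamma$. ∎

## V. Evaluation

### A. Validation of the Formulas

The expected numbers of honest uncles at distances $1,\dots,6$ are $\alpha\beta-c,u_2,\dots,u_6$. Table II normalizes them. All twelve entries agree with Table II of [2].

**Table II. Distances of honest uncles for $\gamma=1/2$.**

| Distance | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\alpha=0.3$ | 0.527 | 0.295 | 0.111 | 0.043 | 0.017 | 0.007 |
| $\alpha=0.45$ | 0.284 | 0.249 | 0.171 | 0.125 | 0.096 | 0.075 |

For a distance cutoff $D$, summing geometric series gives

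$$\alpha\beta+\sum_{d=2}^{D}u_d=\gamma\beta^2x(1-\rho^D)+(1-\gamma)\alpha(1-\alpha^D),\tag{6}$$

$$\sum_{d=2}^{D}u_d\beta^{d-2}=\gamma\frac{\alpha^2}{\beta}(1-\alpha^{D-1})+(1-\gamma)\alpha^2\beta\,\frac{1-(\alpha\beta)^{D-1}}{1-\alpha\beta}.$$

These are the expected number of referenced uncles per cycle and the expected number referenced in the following cycle. They recover Propositions 3.11 and 3.14 of [3].

### B. Impact of the Uncle Reward

With $K_u(1)=7/8$ and $\bar K=1/32$, Theorem 3 gives, in Scenario 1,

$$\frac{1-\gamma}{10.5-2\gamma}\le\alpha^*\le\frac{1-\gamma}{10-2\gamma}.$$

At $\gamma=1/2$ the threshold lies between $1/19$ and $1/18$, against $1/4$ for Bitcoin. Lowering $K_u(1)$ to $1/2$ moves it to between $0.16$ and $1/6$. These intervals contain the values $0.054$ and $0.163$ computed in [2].

### C. Comparison with Bitcoin

Counting uncles in the difficulty can reverse the comparison, as Niu and Feng observed numerically. Appendix B derives the following from (4)–(6).

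**Proposition 1.** *Consider Scenario 2, with at least the uncles of distance at most 6 counted. If $K_u(1)=7/8$, $K_n\le1/32$ and $0.39\le\gamma<1$, then $\alpha^*>\alpha_{\rm B}$.*

With cutoff 6 and $\gamma=1/2$, evaluating our formulas numerically gives a Scenario 2 threshold of about $0.274$, where [2] reports $0.270$. We have not traced this difference, and no proof depends on either value.

## VI. Discussion

Two features make the argument short. First, the second coordinate of the state affects rewards only through the exceptional role of the first honest block of a cycle. That exception is the single prefix $S^dH^-$, so the lead suffices for everything else.

Second, the nephew is identified by looking forward from the uncle, where the labels are independent. In [3] the uncles left for the next cycle are found by looking backward from the end of the cycle. This requires the law of the final run of a Dyck word, which our argument never needs.

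## VII. Related Work

The model, the strategy and the results reproved here are due to Niu and Feng [2]. The idea of valuing a block when it is mined is theirs. The equality of distance and lead, and the forward computation of $h_d$, appear in their case analysis. The identity in Lemma 1 is the per-cycle form of the balance equations of Eyal and Sirer [1], who also found $\alpha_{\rm B}$.

The closest proof is that of Grunspan and Pérez-Marco [3]. From it we take the description of cycles as words and the observation that the first honest block of a long cycle is an uncle, while each later one is an uncle with probability $\gamma$ (their Lemma 3.9). Their closed forms treat a constant nephew reward up to a cutoff, and they do not derive the stationary distribution. They also analyze other strategies, which we do not. In [6] they note, for a variant strategy, that the extra rewards must lower the Scenario 1 threshold.

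Our contribution is to combine these observations so that the reward computation needs neither the 2-dimensional distribution nor Dyck words. We add the direct proof of (1) and the threshold estimates.

Path counts were used for the stationary distribution of a different mining chain by Göbel et al. [7]. Ritz and Zugenmaier [8] studied uncle rewards by simulation, and Bar-Zur, Eyal and Tamar [9] optimized Ethereum strategies numerically. Bahrani, Neuder and Weinberg [10] analyzed selfish mining with general stochastic rewards.

## VIII. Conclusion and Future Work

In the model of Niu and Feng, the expected number of uncles at each distance is a mixture of two geometric sequences. One crossing identity determines it, and the reward rates and threshold bounds follow. The argument relies on the nephew being the first regular block mined after the uncle is published. A limit on references per block, such as the limit of two in the deployed protocol, can delay that reference. We leave that case open.

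## References

[1] I. Eyal and E. G. Sirer, "Majority is not enough: Bitcoin mining is vulnerable," *Financial Cryptography and Data Security*, 2014. arXiv:1311.0243.

[2] J. Niu and C. Feng, "Selfish mining in Ethereum," arXiv:1901.04620, 2019.

[3] C. Grunspan and R. Pérez-Marco, "Selfish mining in Ethereum," arXiv:1904.13330, 2019.

[4] J. R. Norris, *Markov Chains*. Cambridge University Press, 1997.

[5] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. I, 3rd ed. Wiley, 1968.

[6] C. Grunspan and R. Pérez-Marco, "Selfish mining and Dyck words in Bitcoin and Ethereum networks," *Tokenomics*, 2019. arXiv:1904.07675.

[7] J. Göbel, H. P. Keeler, A. E. Krzesinski and P. G. Taylor, "Bitcoin blockchain dynamics: the selfish-mine strategy in the presence of propagation delay," arXiv:1505.05343, 2015.

[8] F. Ritz and A. Zugenmaier, "The impact of uncle rewards on selfish mining in Ethereum," arXiv:1805.08832, 2018.

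[9] R. Bar-Zur, I. Eyal and A. Tamar, "Efficient MDP analysis for selfish-mining in blockchains," arXiv:2007.05614, 2020.

[10] M. Bahrani, M. Neuder and S. M. Weinberg, "Selfish mining under general stochastic rewards," *Advances in Financial Technologies*, 2025. arXiv:2502.20360.

## Appendix

### A. The Nested Sums of Niu and Feng

Let $i=d+j$ with $d\ge2$ and $j\ge1$. For $m\ge1$, the function $f(i,j,m)$ of [2] counts the integer sequences $s_1\le\dots\le s_m\le i$ with $s_k\ge j-m+k+2$. By definition, $f(i,j,0)=0$.

Put $a_k=s_k-j+m$. The conditions become $a_1\le\dots\le a_m\le d+m$ and $a_k\ge k+2$. Read $a_k$ as the number of pool blocks before the $k$th honest block, in a word with $d+m$ pool blocks and $m$ honest blocks. The conditions then say that every honest block leaves a lead of at least 2. Therefore

$$w_{d,m}=\alpha^{d+m}\beta^m f(i,j,m)\quad(m\ge1),\qquad w_{d,0}=\alpha^d .$$

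Now rearrange (1) as

$$N\pi_{i,j}=(1-\gamma)^jw_{d,j}+\gamma(1-\gamma)^{j-1}(v_d-\alpha^d)-\gamma(1-\gamma)^{j-1}\sum_{m=1}^{j-1}w_{d,m}.$$

Since $v_d=\alpha^d/\beta^{d-1}$, these are the three terms in [2, Sec. IV-C], whose summation index is $j-m$.

### B. Proof of Proposition 1

Counting more uncles only lowers $U_s$, so we may take $W$ to be (6) with $D=6$. We have $\kappa=(1-\gamma)/8$ and $x-\alpha/\beta^2=x\rho^2$. Thus (4) and (6) give

$$\frac{R-\alpha(B+W)}{\alpha\beta^2}=(1-\gamma)\Big(x\rho^2+\alpha^5\rho^2-\frac18\Big)+\gamma x\rho^6+\varepsilon.\tag{7}$$

Suppose that $0<\alpha\le\alpha_{\rm B}$, that is, $0<x\le1-\gamma$. Then $\gamma x\le(1-x)(1-\gamma)$, and (5) gives $\varepsilon\le(1-\gamma)(1+\rho^2)/32$. So (7) is at most $1-\gamma$ times

$$\big[x\rho^2+(1-x)\rho^6\big]+\alpha^5\rho^2+\frac{1+\rho^2}{32}-\frac18.\tag{8}$$

Since $x\le0.61$, we have $\alpha<0.275$ and $\rho^2=x^2/(1+x)^2<0.1436$. The bracket is at most $0.61\rho^2+0.39\rho^6$, because $\rho^2\ge\rho^6$. Hence (8) is less than

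$$0.0888+0.0003+0.0358-0.125<0 .$$

Therefore $U_s<\alpha$ on $(0,\alpha_{\rm B}]$. The series defining $\varepsilon$ converges locally uniformly in $\alpha$, so (7) is continuous and stays negative slightly beyond $\alpha_{\rm B}$. This proves $\alpha^*>\alpha_{\rm B}$. ∎
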